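# Norm penalties and adaptive estimation: the exact constant up to a critical smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This Note asks how well a penalized least squares estimator can adapt when its penalty is a norm fixed before the data are seen. We work in the Gaussian sequence model with index of ill-posedness $t\ge0$, with a contrast that matches the quadratic loss. On Sobolev ellipsoids of smoothness $s\le 3t+3/2$ and unknown radius, the best asymptotic risk over all sequences of norms is the minimax risk multiplied by
$$\Big(\frac{4(s+2t+1)}{2s+6t+3}\Big)^{2s/(2s+2t+1)}.$$
With radius one and unknown smoothness, the same lower bound holds for almost every $s$ in this range. A single blockwise sorted $\ell^1$ norm attains it. Both restrictions are needed: the constant can be lowered by a norm near any given $s>3t+3/2$, and by a convex penalty near any given $s>0$.

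**Résumé. Pénalisation par une norme et adaptation : la constante exacte jusqu'à une régularité critique.** Dans le modèle de suite gaussienne d'indice $t\ge 0$, avec le contraste associé à la perte quadratique, nous déterminons la meilleure constante accessible par une norme déterministe sur les ellipsoïdes de Sobolev de rayon inconnu et de régularité $s\le 3t+3/2$. Une norme $\ell^1$ ordonnée par blocs l'atteint. Au-delà de ce seuil, ou sans homogénéité de la pénalité, cette constante peut être améliorée.

## 1. Introduction

A penalized estimator usually adapts to unknown smoothness through a data-driven choice of its trade-off parameter. Loubes [13] stresses that an $\ell^1$ penalty needs no such step. Its weights can be set in advance, in direct and inverse problems alike. The cost is a logarithmic factor, which is known to be unavoidable for coordinatewise rules [4]. A norm may couple the coordinates, however, so one can ask which norm is best for this purpose and what risk it achieves.

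We answer this for the inverse model, the contrast and the ellipsoids of [13], with Gaussian noise, singular values $j^{-t}$ and smoothness $s\le3t+3/2$. Theorem 1 is a lower bound for every sequence of deterministic norms, with no assumption of symmetry or separability. Theorem 2 gives one norm that attains it. For instance, when $t=0$ and $s=1$, the best norm has $(8/5)^{2/3}\approx1.37$ times the minimax risk. The same norm reaches the minimax rate, with no logarithm, on the sparse classes $X_{s,p}$ of [13] when $s>(2t+1)(1/p-1/2)$. Theorem 3 shows that the critical value $3t+3/2$ and the homogeneity of the penalty are both essential. Outside these restrictions we do not determine the optimal constant.

The minimax constant is due to Pinsker [15], whose use of Gaussian priors we follow. It is attained adaptively by data-driven block shrinkage [10,6,5], and nonconvex complexity penalties remove the logarithm on sparse classes [12]. The closest lower bounds for a whole class of convex penalties are in [8,17]. They concern high-dimensional regression with a fixed distribution of coefficients. Here each single ellipsoid is handled efficiently by a quadratic penalty, and the loss comes from adaptation. The gap between block soft thresholding and James–Stein shrinkage on long blocks appears in [9], as a comparison of two particular rules. The sorted $\ell^1$ norm comes from [2], and its adaptation to sparsity from [16,1]. Its link with monotone transport, which we use, is from [11,7]. To our knowledge, the optimal constant over all norms and the critical smoothness are new.

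Section 2 proves a general inequality for sublinear penalties. Section 3 applies it to adaptive estimation and shows where the resulting bound is attained.

## 2. A general inequality for sublinear penalties

We observe $y=\alpha+\xi\in\mathbb R^n$, where the $\xi_j\sim N(0,\sigma_j^2)$ are independent with known variances. Let $\|\cdot\|$ be the Euclidean norm. For a deterministic, proper, lower semicontinuous convex function $\mathrm{pen}$, set
$$\hat\alpha(y)=\arg\min_{\alpha}\big\{\|y-\alpha\|^2+2\,\mathrm{pen}(\alpha)\big\},\qquad \mathcal R(\alpha)=\mathbf E_\alpha\|\hat\alpha-\alpha\|^2.\tag{1}$$
The maps $y\mapsto\hat\alpha(y)$ and $y\mapsto y-\hat\alpha(y)$ are 1-Lipschitz [14]. Hence the error $\hat\alpha(\alpha+\xi)-\alpha$ is 1-Lipschitz in $\xi$ and in $\alpha$. In particular,
$$\mathcal R(\alpha)\le2\|\alpha\|^2+2\mathcal R(0).\tag{2}$$

We call the penalty *sublinear* if it is also positively homogeneous. This covers all norms and seminorms, possibly combined with a constraint to a closed convex cone. A sublinear penalty is the support function of a nonempty closed convex set $K$, and $\hat\alpha(y)=y-\Pi_K(y)$, where $\Pi_K$ is the projection onto $K$.

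Fix $w_1,\dots,w_n\in[1,\infty]$. For $m\ge0$ put
$$Y_j(m)=\max(1,m/w_j),\qquad T_j(m)=Y_j(m)-1,\qquad u_j(m)=1/Y_j(m).$$
Let $\bar{\mathcal R}(m)$ be the mean of $\mathcal R(\alpha)$ under the prior with independent coordinates $\alpha_j\sim N\big(0,\sigma_j^2(Y_j(m)^2-1)\big)$, and let
$$G(m)=2\sum_j\sigma_j^2\big(1-u_j(m)\big),\qquad S(m)=\sum_j\sigma_j^2T_j(m)^2 .$$
Like the constrained risk inequality of [3], the next bound turns a small risk at one point into a large risk elsewhere.

**Proposition 1.** *For every sublinear penalty and every $m_1\ge1$,*
$$\int_1^{m_1}\big(\bar{\mathcal R}(m)-G(m)\big)\frac{dm}{m^2}\ \ge\ -\frac{2}{m_1}\sqrt{S(m_1)\,\mathcal R(0)}.\tag{3}$$

*Proof.* Products of vectors are taken coordinatewise. Under the prior, $y$ has the law of $Y(m)\xi$. The posterior mean is $(1-u^2)y$ and the posterior variances are $\sigma_j^2(1-u_j^2)$. Put $g_m=\Pi_K(Y(m)\xi)-\xi$. At $y=Y(m)\xi$, the posterior mean minus $\hat\alpha$ equals $g_m+(1-u)\xi$. Since $(1-u^2)+(1-u)^2=2(1-u)$,
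$$\bar{\mathcal R}(m)-G(m)=\mathbf E\big[2\langle g_m,(1-u(m))\xi\rangle+\|g_m\|^2\big].$$

Let $q_m(g)=2\langle g,T(m)\xi\rangle-\|g\|^2$. A direct integration gives
$$1-u_j(m)=T_j(m)-\frac2m\int_0^mT_j(m')\,dm'.$$
The measure $2\,dm'/m$ has mass 2 on $[0,m]$, so the bracket above equals
$$q_m(g_m)-\frac2m\int_0^mq_{m'}(g_m)\,dm'.$$
Now $g_{m'}$ maximizes $q_{m'}$ over $K-\xi$, a set that does not depend on $m'$. Define
$$\Psi(m)=\mathbf E\,q_m(g_m)=S(m)-\mathbf E\|\hat\alpha(Y(m)\xi)\|^2,\qquad H(m)=m^{-2}\int_0^m\Psi .$$
The function $\Psi$ is continuous, and we obtain
$$\bar{\mathcal R}(m)-G(m)\ge\Psi(m)-\frac2m\int_0^m\Psi=m^2H'(m).$$

On $[0,1]$ we have $\Psi=-\mathcal R(0)$, so $H(1)=-\mathcal R(0)$. Moreover $\|\hat\alpha(Y\xi)\|\le\|T\xi\|+\|\hat\alpha(\xi)\|$, which gives $\Psi\ge-2\sqrt{S(m_1)\mathcal R(0)}-\mathcal R(0)$ on $[0,m_1]$. Thus $H(m_1)-H(1)$ is at least the right-hand side of (3). ∎

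## 3. Application to adaptive estimation

### 3.1. Direct and inverse models

From now on $\sigma_j=j^t/\sqrt n$ with $t\ge0$. This is the sequence form of an inverse problem with singular values $j^{-t}$, and $t=0$ is the direct model. The contrast in (1) is then the one used in [13, (8)]. The smoothness classes are
$$X_{s,p}(R)=\Big\{\alpha\in\mathbb R^n:\ \sum_j j^{p(s+1/2-1/p)}|\alpha_j|^p\le R^p\Big\}.$$
Write $b=2t+1$, $\gamma=b/(2s+b)$ and $r_n(s,R)=R^{2\gamma}n^{-2s/(2s+b)}$. For a sequence of penalties indexed by $n$, define
$$\rho(s,R)=\limsup_{n\to\infty}\ r_n(s,R)^{-1}\sup_{\alpha\in X_{s,2}(R)}\mathcal R(\alpha).$$
By Pinsker's theorem [15,6], the minimax risk over $X_{s,2}(R)$ is equivalent to $P(s)\,r_n(s,R)$, where
$$P(s)=b^{-1}(2s+b)^{\gamma}\big(s/(s+b)\big)^{1-\gamma}.$$
We use this only for comparison.

Let $\nu(dx)=x^{b-1}dx$ on $(0,\infty)$. For $0<a\le 2s/3$ put
$$I_a=\int_0^12(1-x^a)\,d\nu=\frac{2a}{b(a+b)},\qquad J_a=\int_0^1x^{2s}(x^{-2a}-1)\,d\nu=\frac{2a}{(2s+b)(2s+b-2a)} .$$
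Let $Q(s)$ be the value of $I_aJ_a^{-\gamma}$ at $a=2s/3$, that is,
$$Q(s)=\Big(\frac{4(s+b)}{2s+3b}\Big)^{2s/(2s+b)}P(s).$$
Let $Q_-(s)$ be its value at $a=\min(2s/3,b)$. Thus $Q_-(s)=Q(s)$ for $s\le3b/2=3t+3/2$.

### 3.2. Lower bound for all norms

We apply (3) with knots $w_j$ that grow like $j^a$. The second assertion below is an analogue of Le Cam's theorem that superefficiency occurs only on null sets.

**Theorem 1.** *For every sequence of sublinear penalties:*

*(i) $\sup_{R>0}\rho(s,R)\ge Q_-(s)$ for every $s>0$;*

*(ii) $\rho(s,1)\ge Q_-(s)$ for Lebesgue-almost every $s>0$.*

*Proof.* Fix $s$ and put $a=\min(2s/3,b)$, $N=n^{1/(2s+b)}$ and $r_n=r_n(s,1)=N^b/n$. Let $\kappa<\infty$. Suppose that for every $R>0$ there are sets $\Theta_n(R)\ni0$ such that:

* (A) $\limsup_n r_n^{-1}\sup_{\Theta_n(R)}\mathcal R\le\kappa R^{2\gamma}$;
* (B) for all $M>1$ and $R'<R$, and for $n$ large, $\Theta_n(R)$ contains every $\alpha\in X_{s,2}(R')$ supported in $[N,MN]$.

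We claim that $\kappa\ge Q_-(s)$.

Letting $R\to0$ in (A) gives $\mathcal R(0)=o(r_n)$. Take $w_j=(j/N)^a$ for $j\ge N$ and $w_j=\infty$ otherwise. For $m=M^a>1$, the prior charges only coordinates in $[N,MN]$, and $MN\le n$ for $n$ large. Under this prior, $\sum_j j^{2s}\alpha_j^2$ has variance $O(1/N)$ and its mean tends to
$$\int_1^Mx^{2s}\big((M/x)^{2a}-1\big)\,d\nu<J_aM^{2s+b}.$$
With $R^2=J_aM^{2s+b}$, property (B) shows that $\alpha\in\Theta_n(R)$ with probability tending to one. We also have $\mathbf E\|\alpha\|^4=O(r_n^2)$, uniformly for $m\le m_1$. By (2), (A) and the Cauchy–Schwarz inequality, $\bar{\mathcal R}(m)/r_n$ is uniformly bounded on $[1,m_1]$, and
$$\limsup_n\bar{\mathcal R}(m)/r_n\le\kappa J_a^\gamma M^b.$$
On the other hand, $S(m_1)=O(r_n)$ and
$$G(m)/r_n\to\int_1^M2\big(1-(x/M)^a\big)\,d\nu\ \ge\ I_aM^b-2/b .$$
Divide (3) by $r_n$ and apply Fatou's lemma. For every $m_1\geq 1$,
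$$\int_1^{m_1}\Big((\kappa J_a^\gamma-I_a)\,m^{b/a}+\frac2b\Big)\frac{dm}{m^2}\ge0 .$$
Since $a\le b$, the integral $\int_1^\infty m^{b/a-2}dm$ diverges. Hence $\kappa J_a^\gamma\ge I_a$, which is the claim. Taking $\Theta_n(R)=X_{s,2}(R)$ proves (i).

For (ii), the exceptional set is covered by the countably many sets
$$E=\Big\{s:\ Q_-(s)>\kappa,\ \ \sup_{X_{s,2}(1)}\mathcal R\le\kappa\, r_n(s,1)\ \text{ for all }n\ge n_0\Big\},\qquad\kappa\in\mathbb Q,\ n_0\in\mathbb N .$$
They are Borel because the maximal risk is monotone in $s$. Suppose that one of them has a density point $s\in E$. For each $R>0$ we can then choose $s_n\in E$ with
$$s_n=s-\frac{\log R+o(1)}{\log N}.$$
This gives $r_n(s_n,1)\sim R^{2\gamma}r_n$, and $j^{2s_n}\sim R^{-2}j^{2s}$ uniformly on $[N,MN]$. So $\Theta_n(R)=X_{s_n,2}(1)$ satisfies (A) and (B). The claim yields $\kappa\ge Q_-(s)$, a contradiction. Each $E$ is therefore null. ∎

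### 3.3. An optimal sorted $\ell^1$ penalty

We first treat one block of length $L$. Write $x^*_1\ge\dots\ge x^*_L$ for the sorted absolute values of $x\in\mathbb R^L$. For $z\sim N(0,\mathrm{Id}_L)$ and $\tau\ge0$, set
$$\mu_i=\mathbf Ez_i^*+\tau(\sqrt i-\sqrt{i-1}),\qquad\|x\|_\mu=\sum_i\mu_ix_i^*,\qquad h(v)=2\Big(1-\frac1{\sqrt{1+v}}\Big).$$
The weights are positive and decreasing, so $\|\cdot\|_\mu$ is a norm. For this penalty, $\hat\alpha$ has the signs and the ordering of $y$, and $\hat\alpha^*$ is the projection of $y^*-\mu$ onto the cone $\{x_1\ge\dots\ge x_L\ge0\}$ [2, Section 2].

**Lemma 1.** *Let $\mathrm{pen}=\|\cdot\|_\mu$ and $\xi_i=d_iz_i$ with $0\le1-\delta\le d_i\le1$. There is an absolute constant $C$ such that, for all $\alpha\in\mathbb R^L$ and $0\le k\le L$,*
$$\mathcal R(\alpha)^{1/2}\le\big(L\,h(\|\alpha\|^2/L)\big)^{1/2}+CL^{1/3}+\tau\sqrt{\log(eL)}+\delta\sqrt L,\tag{4}$$
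$$\mathcal R(\alpha)\le C\Big(\sum_{i\le k}\mu_i^2+\sum_{i>k}(\alpha_i^*)^2+L^{3/2}e^{-\tau^2/4}\Big).\tag{5}$$

*Proof of (4).* The error is 1-Lipschitz in $\xi$, so we may assume $\delta=0$. Let $U$ be uniform on the $2L$ values $\pm\alpha_i$, let $Z\sim N(0,1)$ be independent of $U$, and let $F$ be the distribution function of $W=U+Z$. Denote by $\Phi$ and $\phi$ the standard normal distribution function and density. The map $\chi=\Phi^{-1}\circ F$ is odd and increasing, and $\chi(W)\sim N(0,1)$. Since $\phi\circ\Phi^{-1}$ is concave,
$$F'(x)=\mathbf E\,\phi(x-U)\le\phi\big(\Phi^{-1}(\mathbf E\,\Phi(x-U))\big)=\phi(\chi(x)).$$
Thus $0<\chi'\le1$. With $v=\|\alpha\|^2/L$, Jensen's inequality and Gaussian integration by parts give
$$\frac1{\mathbf E\chi'(W)}\le\mathbf E\frac1{\chi'(W)}=\mathbf E(\chi^{-1})'(Z)=\mathbf E\,Z\chi^{-1}(Z)\le(\mathbf EW^2)^{1/2}=\sqrt{1+v}.$$
So the coordinatewise rule $y-\chi(y)$ has risk
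$$L\,\mathbf E(Z-\chi(W))^2=2L\big(1-\mathbf E\chi'(W)\big)\le L\,h(v).$$

It remains to compare this rule with $\hat\alpha$. The vector $y^*-\chi(y)^*$ lies in the cone above, whence
$$\|\hat\alpha-(y-\chi(y))\|\le\|\mu-\chi(y)^*\|\le\|\mathbf Ez^*-\chi(y)^*\|+\tau\sqrt{\log(eL)}.$$
Let $\tilde z$ be an independent copy of $z$, and put $f=\tilde z^*-\chi(y)^*$. Consider the empirical distribution functions of the $|\chi(y_i)|$ and of the $|\tilde z_i|$. At a point $x$, both have mean $\mathbf P(|Z|\le x)$ and variance at most $\mathbf P(|Z|>x)/L$. Their $L^1$ distance is $L^{-1}\sum|f_i|$, so $\mathbf E\sum|f_i|\le C\sqrt L$. Also $\mathbf E\sum f_i^4\le CL$. The inequalities of Jensen and Hölder now give
$$\mathbf E\|\mathbf Ez^*-\chi(y)^*\|^2\le\mathbf E\|f\|^2\le CL^{2/3},$$
and (4) follows.

*Proof of (5).* We use the argument of [1]. The function $z\mapsto\sum_{i\le j}z_i^*$ is $\sqrt j$-Lipschitz. By Gaussian concentration, outside an event of probability at most $Le^{-\tau^2/2}$, we have $\sum_{i\le j}\xi_i^*\le\sum_{i\le j}\mu_i$ for all $j$. By Abel summation, $\xi$ then lies in the dual unit ball $K$. Hence $\mathbf E\,\mathrm{dist}(\xi,K)^2\le CL^{3/2}e^{-\tau^2/4}$.

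Put $\Gamma^2=\sum_{i\le k}\mu_i^2$. By the two Lipschitz properties, it suffices to show that the error $x=\hat\alpha-\alpha$ satisfies $\|x\|\le2\Gamma$ when $\xi\in K$ and $\alpha$ is supported on $k$ coordinates. Assigning the first $k$ weights to these coordinates gives
$$\|\alpha+x\|_\mu\ge\|\alpha\|_\mu-\Gamma\|x\|+\sum_{i>k}\mu_ix_i^*\ge\|\alpha\|_\mu+\|x\|_\mu-2\Gamma\|x\| .$$
As $\xi-x$ is a subgradient of the norm at $\alpha+x$,
$$\|x\|^2\le\langle\xi,x\rangle+\|\alpha\|_\mu-\|\alpha+x\|_\mu\le2\Gamma\|x\|.\qquad∎$$

Now split the indices into the blocks $B_l=\{j\le n:\ l^2\le j<(l+1)^2\}$, of lengths $L_l\le3l$. Put $\bar\sigma_l=(l+1)^{2t}/\sqrt n$ and $\tau_l=4\sqrt{(t+1)\log(l+1)}$. Let $\mu(l)$ be the weights attached to $(L_l,\tau_l)$, and define the norm
$$\mathrm{pen}(\alpha)=\sum_l\bar\sigma_l\,\|\alpha_{B_l}\|_{\mu(l)}.\tag{6}$$
It depends only on $n$ and $t$. After division by $\bar\sigma_l$, Lemma 1 applies to each block with $\delta=O(1/l)$. Moreover,
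$$\sum_l\bar\sigma_l^2L_l^{3/2}e^{-\tau_l^2/4}\le\frac Cn,\qquad \sum_{i\le k}\mu_i(l)^2\le Ck\log\frac{9l}k\le C\big(k\theta+9le^{-\theta}\big)\quad(\theta\ge0).\tag{7}$$
To check the second bound, note that $i\,e^{(z_i^*)^2/4}\le\sum_je^{z_j^2/4}$ gives $\mathbf E(z_i^*)^2\le4\log(\sqrt2L_l/i)$. The remaining term $\tau_l^2\log(ek)$ is at most $Ck\log(9l/k)$, as one sees by separating $k\le\sqrt l$ from $k>\sqrt l$.

**Theorem 2.** *For the norm (6):*

*(i) $\rho(s,R)\le Q(s)$ for all $s>0$ and $R>0$;*

*(ii) if $0<p\le2$, $s>b(1/p-1/2)$ and $R>0$, then $\sup_{X_{s,p}(R)}\mathcal R=O(n^{-2s/(2s+b)})$.*

*Consequently, for $0<s\le3t+3/2$, the minimum of $\sup_R\rho(s,R)$ over all sequences of sublinear penalties is $Q(s)$.*

*Proof.* (i) Let $I$ and $J$ be the values of $I_a$ and $J_a$ at $a=2s/3$. Put
$$N=(nR^2/J)^{1/(2s+b)},\qquad e_n=N^b/n,$$
so that $Ie_n=Q(s)\,r_n(s,R)$. To $\alpha\in X_{s,2}(R)$ attach the profile $v$ equal to $v_l=\|\alpha_{B_l}\|^2/(\bar\sigma_l^2L_l)$ on $[l^2/N,(l+1)^2/N)$. On compact subsets of $(0,\infty)$, the $\nu$-measure of this interval is uniformly equivalent to $\bar\sigma_l^2L_l/e_n$. So, for fixed $\Lambda>1$ and uniformly in $\alpha$,
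$$\int_{1/\Lambda}^\Lambda x^{2s}v\,d\nu\le J+o(1),\qquad \sum_{j\ge xN}\alpha_j^2\le Jx^{-2s}e_n\quad(x>0).\tag{8}$$

The function $v\mapsto h(v)-x^{2s}v$ is strictly concave on $[0,\infty)$, with its maximum at $v_s(x)=(x^{-4s/3}-1)_+$. Let $\mathcal D_s(x,v)\ge0$ be the amount by which it falls short of this maximum. Since $\int h(v_s)\,d\nu=I$ and $\int x^{2s}v_s\,d\nu=J$, every $v\ge0$ with $\int x^{2s}v\,d\nu<\infty$ satisfies
$$\int h(v)\,d\nu=I+\Big(\int x^{2s}v\,d\nu-J\Big)-\int\mathcal D_s(x,v(x))\,d\nu.\tag{9}$$

By (4), Minkowski's inequality, (8) and (9), the blocks contained in $[N/\Lambda,\Lambda N]$ contribute at most $(I+o(1))e_n$ to the risk. For the others use (5) and (7), with $k=L_l$ at low frequencies and $k=0$ at high frequencies. They contribute at most $C(\Lambda^{-b}+\Lambda^{-2s})e_n+o(e_n)$. Let $n\to\infty$, then $\Lambda\to\infty$.

(ii) Take $N=n^{1/(2s+b)}$. As before, the blocks with $l^2\le N$ contribute $O(N^b/n)=O(N^{-2s})$. For $l^2>N$, apply (5) and (7) with
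$$k=\#\{j\in B_l:|\alpha_j|>\bar\sigma_l\},\qquad\theta=\theta_l=(b+1)\log(l^2/N).$$
These blocks contribute at most $C/n$ plus a constant times
$$\sum_{l^2>N}\bar\sigma_l^2\,l\,e^{-\theta_l}+\sum_{l^2>N}(1+\theta_l)\,\bar\sigma_l^{2-p}\sum_{j\in B_l}|\alpha_j|^p .$$
The first sum is $O(N^b/n)$. The second is at most
$$CR^p\,n^{-(1-p/2)}\sup_{j>N}\big(1+\log(j/N)\big)\,j^{\,b(1-p/2)-ps}.$$
The exponent of $j$ is negative by assumption, so this is $O(N^{-2s})$.

The last assertion follows from (i) and Theorem 1. ∎

The rate in (ii) is minimax, since $X_{s,p}(R)$ contains a cube whose dimension is of order $N$ and whose sides are of the order of the noise at frequency $N$.

### 3.4. Higher smoothness and nonhomogeneous penalties

For the hardest profile $v_s$, block soft thresholding leaves the amplitude $(x^{-2s/3}-1)_+$. When $s>3b/2$, the $\nu$-integral of this amplitude over $[x,4x)$ grows geometrically as the frequency decreases. A norm can then use a large value at one scale to relax the shrinkage at the next.

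Let *level* $k\ge0$ consist of the blocks with $2^k\le l<2^{k+1}$, that is, of the indices $4^k\le j<4^{k+1}$. With $\lambda_l=\bar\sigma_l(\sqrt{L_l}+2\tau_l)$, set
$$A_k(\alpha)=\sum_{l\in\text{level }k}\lambda_l\|\alpha_{B_l}\|,\qquad V_k=\sum_{l\in\text{level }k}\lambda_l^2 .$$
For $c>0$, $D\ge0$ and $0<\varepsilon<1$, summing over the nonempty levels, define
$$\mathrm{pen}=\sum_{k\ge0}A_k+\varepsilon\sum_{k\ge1}\big(cA_{k-1}-A_k-DV_{k-1}\big)_+ .\tag{10}$$
This equals $A_0+\sum_{k\ge1}\big[(1-\varepsilon)A_k+\varepsilon\max(A_k,\,cA_{k-1}-DV_{k-1})\big]$. It is therefore convex, and it is a norm when $D=0$.

**Theorem 3.** *For every $s_0>0$ there are $c,D,\varepsilon$, depending only on $s_0$ and $t$, such that the penalty (10) satisfies*
$$\rho(s,R)\le(1-\varepsilon^2)\,Q(s)\qquad\text{for all }|s-s_0|\le\varepsilon\text{ and all }R>0.$$
*If $s_0>3t+3/2$, one can take $D=0$, so that the penalty is a norm.*

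*Proof.* Put $a=2s_0/3$, $T_0(x)=(x^{-a}-1)_+$ and $h_0(x)=2(1-x^a)_+$. We choose $c$ and $D$ as follows.

* *Case 1: $a>b$.* Take $D=0$ and $4^{b-a}<c<1$.
* *Case 2: $a\le b$.* Take $4^{b-a}<c<4^b$. Since $h_0(0+)=2$, there is $\bar x>0$ such that $c\int_{x/4}^xh_0\,d\nu<\int_x^{4x}h_0\,d\nu$ for all $x\le\bar x$. Take $D=1+cT_0(\bar x/4)$.

Let $\varepsilon\le\min(1/2,1/c,s_0/2)$ and $|s-s_0|\le\varepsilon$. We keep the notation $I,N,e_n,v$ from the proof of Theorem 2(i), and put $x_k=4^k/N$ and $\Delta_k=[x_k,4x_k)$. The positive constants $C,\beta,\beta'$ depend only on $s_0$ and $t$. In Steps 1 to 3, $o(1)$ refers to $n\to\infty$ with $\varepsilon,s,R$ fixed, uniformly over $\alpha\in X_{s,2}(R)$.

*Step 1: form of the estimator.* The subdifferential rule for a maximum gives random numbers $\eta_k\in[0,1]$, which we choose measurably, such that on level $k$
$$\hat\alpha_{B_l}=\Big(1-\frac{\omega_k\lambda_l}{\|y_{B_l}\|}\Big)_+y_{B_l},\qquad\omega_k=1+\varepsilon(c\eta_{k+1}-\eta_k).$$
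Here $\eta_k=1$ if the $k$th bracket in (10) is positive at $\hat\alpha$, and $\eta_k=0$ if it is negative or absent. Let $\tilde\alpha$ be the estimator obtained with all $\omega_k=1$. We have $\omega_k\ge1-\varepsilon$ always, and $\omega_k\ge1$ when $\eta_k=0$. Therefore
$$A_k(\hat\alpha)\le A_k(\tilde\alpha)+\varepsilon V_k,\qquad A_k(\hat\alpha)\le\max\big(A_k(\tilde\alpha),\ cA_{k-1}(\hat\alpha)-DV_{k-1}\big).\tag{11}$$

*Step 2: extreme frequencies.* On a block $B=B_l$, let $\zeta$ be the component of $\xi_B$ along $\alpha_B$, with $\zeta=0$ if $\alpha_B=0$. Then $\|y_B\|^2\le2\|\alpha_B\|^2+\zeta^2+\|\xi_B\|^2$ and $\mathbf P(|\zeta|+\|\xi_B\|>\lambda_l)\le3e^{-\tau_l^2/2}$. Hence
$$\mathbf E\big(\|\tilde\alpha_B\|^2+2\lambda_l\|\tilde\alpha_B\|\big)=\mathbf E\big(\|y_B\|^2-\lambda_l^2\big)_+\le2\|\alpha_B\|^2+C\bar\sigma_l^2L_le^{-\tau_l^2/4}.\tag{12}$$
In Case 2, (11) gives $A_k(\hat\alpha)\le A_k(\tilde\alpha)+cA_{k-1}(\tilde\alpha)$, because $c\varepsilon\le D$. In Case 1, where $c<1$, iterate the second inequality of (11) down to the level with $x_k\in[1,4)$. At that level use the first inequality, with $V_k\le Ce_n$ for $n$ large. In both cases, (7), (8) and (12) yield
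$$\sum_{x_k\ge x}\mathbf E\big(A_k(\hat\alpha)+A_k(\tilde\alpha)\big)\le\big(Cx^{-\beta}+o(1)\big)e_n\qquad(x\ge1),\tag{13}$$
where we may assume $\beta\le s_0$.

Since $\|\hat\alpha_B\|^2\le2\|\tilde\alpha_B\|^2+2\lambda_l\|\hat\alpha_B\|$, the levels with $x_k\ge\Lambda$ contribute at most $(C\Lambda^{-\beta}+o(1))e_n$ to the risk. Since $\|\hat\alpha_B-\alpha_B\|\le\|\xi_B\|+2\lambda_l$, those with $x_k<1/\Lambda$ contribute at most $(C\Lambda^{-b}+o(1))e_n$. Fix $\Lambda=\Lambda(\varepsilon)\ge1/\varepsilon$ so that the total is at most $(\varepsilon^2+o(1))e_n$. Call the remaining levels *central*, and reset $v=0$ outside them.

*Step 3: central levels.* On a central block, measure lengths in units of $\bar\sigma_l\sqrt{L_l}$, and put $Y=\sqrt{1+v_l}$. Then $\lambda_l\to1$, while $\zeta$ and $\|\xi_B\|^2-1$ tend to zero in $L^2$. Expanding $\|y_B\|^2$ and $\langle\xi_B,y_B\rangle$ gives
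$$\big|\|y_B\|-Y\big|\le2|\zeta|+\big|\|\xi_B\|^2-1\big|,$$
$$\Big|\frac{\langle\xi_B,y_B\rangle}{\|y_B\|}-\frac1Y\Big|\le|\zeta|+\big|\|\xi_B\|^2-1\big|+\|\xi_B\|\,\big|\|y_B\|-Y\big| .$$
Both sides thus tend to zero in $L^1$, uniformly in $v_l$.

Put $T=\sqrt{1+v}-1$. Let $g=\min(T,\omega_k-1)$ on each central $\Delta_k$, and $g=0$ elsewhere. The residual $y_B-\hat\alpha_B$ points along $y_B$ and has length $1+g+o(1)$. So the loss on the block is
$$1-2(1+g)/Y+(1+g)^2+o(1)=(1+g)h(v_l)+g^2+o(1),$$
with errors in $L^1$. In the same way, for central $k$,
$$A_k(\hat\alpha)/e_n=\int_{\Delta_k}(T-g)\,d\nu+o(1),\qquad A_k(\tilde\alpha)/e_n=\int_{\Delta_k}T\,d\nu+o(1),\qquad V_k/e_n=\nu(\Delta_k)+o(1).\tag{14}$$

We have $|g|\le C\varepsilon$ and $|g|\le T+(T-g)$. By (13) and (14),
$$\mathbf E\int g^2d\nu\le C\varepsilon^2x^b+C\varepsilon x^{-\beta}+o(1)\qquad(x\ge1).$$
Take $x=\varepsilon^{-1/(b+\beta)}$, and use $g\le\omega_k-1$ in the term $g\,h(v)$. With $H_k=\int_{\Delta_k}h(v)\,d\nu$, we arrive at
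$$\frac{\mathcal R(\alpha)}{e_n}\le\int h(v)\,d\nu+\varepsilon\,\Sigma+C\varepsilon^{1+\beta'}+o(1),\qquad\Sigma=\sum_k\mathbf E(c\eta_{k+1}-\eta_k)\,H_k.\tag{15}$$

*Step 4: conclusion.* Suppose that no $\varepsilon$ works. Along a sequence $\varepsilon\to0$, we can then choose $s\to s_0$, $R$, $n$ and $\alpha\in X_{s,2}(R)$ with $\mathcal R(\alpha)\ge(1-\varepsilon^2)Ie_n$. We take $n$ so large that all the $o(1)$ terms above are at most $\varepsilon^2$. By (8), (9) and (15),
$$0\le\int\mathcal D_s(x,v(x))\,d\nu\le\varepsilon\,\Sigma+o(\varepsilon).$$
As $\Sigma$ is bounded, the integral tends to zero, and $\liminf\Sigma\ge0$.

By strict concavity, $v\to v_{s_0}$ almost everywhere along a subsequence. The integrals $\int x^{2s}v\,d\nu$ are bounded, $h(v)\le\min(2,v)$, and $T^2\le v$. It follows that $h(v)\to h_0$ in $L^1(\nu)$, and that $T\to T_0$ in $L^1$ on compact subsets of $(0,\infty)$.

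Shift the labels of the levels so that $x_0\in[1,4)$. Along a further subsequence, $x_k\to x_k^\circ=4^kx_0^\circ$ and $\mathbf E\eta_k\to\eta_k^\circ$ for each $k\in\mathbb Z$. Let $A_k^\circ$, $H_k^\circ$ and $V_k^\circ$ be the $\nu$-integrals of $T_0$, $h_0$ and $1$ over $[x_k^\circ,4x_k^\circ)$. Then
$$\Sigma\to\Sigma^\circ=\sum_k(c\eta_{k+1}^\circ-\eta_k^\circ)H_k^\circ=\sum_k\eta_k^\circ\,(cH_{k-1}^\circ-H_k^\circ).$$
By (14), the $k$th bracket of (10) at $\hat\alpha$, divided by $e_n$, converges in probability to
$$\delta_k=cA_{k-1}^\circ-A_k^\circ-DV_{k-1}^\circ .$$
So $\eta_k^\circ=1$ if $\delta_k>0$, and $\eta_k^\circ=0$ if $\delta_k<0$. Since $T_0(4x)\le4^{-a}T_0(x)$, we also have
$$\delta_k\ge(c-4^{b-a})A_{k-1}^\circ-DV_{k-1}^\circ .$$

In Case 1, $H_k^\circ>0$ implies $A_{k-1}^\circ>0$, hence $\eta_k^\circ=1$. Thus $\Sigma^\circ\le(c-1)\sum_kH_k^\circ<0$.

In Case 2, the choice of $D$ gives $\delta_k<0$ whenever $x_k^\circ>\bar x$. For all other $k$ we have $cH_{k-1}^\circ-H_k^\circ<0$. Finally, $A_{k-1}^\circ/V_{k-1}^\circ\to\infty$ as $k\to-\infty$, so $\eta_k^\circ=1$ for all sufficiently negative $k$. Again $\Sigma^\circ<0$.

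Both cases contradict $\liminf\Sigma\ge0$. ∎

Thus $Q(s)$ is the best constant for norms, with unknown radius, if and only if $s\le3t+3/2$. Above this threshold the best constant lies in $[Q_-(s),Q(s))$. For $t=0$ and $s=2$, it is between $1.5$ and $1.54$ times Pinsker's constant. Its exact value above the threshold remains open, as does the best constant for general convex penalties.

## References

[1] P.C. Bellec, G. Lecué, A.B. Tsybakov, Slope meets Lasso: improved oracle bounds and optimality, Ann. Statist. 46 (2018) 3603–3642.

[2] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, E.J. Candès, SLOPE—adaptive variable selection via convex optimization, Ann. Appl. Stat. 9 (2015) 1103–1140.

[3] L.D. Brown, M.G. Low, A constrained risk inequality with applications to nonparametric functional estimation, Ann. Statist. 24 (1996) 2524–2535.

[4] T.T. Cai, On information pooling, adaptability and superefficiency in nonparametric function estimation, J. Multivariate Anal. 99 (2008) 421–436.

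[5] T.T. Cai, H.H. Zhou, A data-driven block thresholding approach to wavelet estimation, Ann. Statist. 37 (2009) 569–595.

[6] L. Cavalier, A.B. Tsybakov, Sharp adaptation for inverse problems with random noise, Probab. Theory Related Fields 123 (2002) 323–354.

[7] M. Celentano, Approximate separability of symmetrically penalized least squares in high dimensions: characterization and consequences, arXiv:1906.10319.

[8] M. Celentano, A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, Ann. Statist. 50 (2022) 170–196.

[9] D.L. Donoho, I.M. Johnstone, A. Montanari, Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising, IEEE Trans. Inform. Theory 59 (2013) 3396–3433.

[10] S.Yu. Efroimovich, M.S. Pinsker, A learning algorithm for nonparametric filtering, Automat. Remote Control 45 (1984) 1434–1440.

[11] H. Hu, Y.M. Lu, Asymptotics and optimal designs of SLOPE for sparse linear regression, in: Proc. IEEE Int. Symp. Inform. Theory, 2019.

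[12] I.M. Johnstone, D. Paul, Adaptation in a class of linear inverse problems, arXiv:1310.7149.

[13] J.-M. Loubes, $\ell^1$ sparsity and applications in estimation, C. R. Acad. Sci. Paris, Ser. I 344 (2007) 399–402.

[14] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

[15] M.S. Pinsker, Optimal filtering of square-integrable signals in Gaussian noise, Probl. Inf. Transm. 16 (1980) 120–133.

[16] W. Su, E.J. Candès, SLOPE is adaptive to unknown sparsity and asymptotically minimax, Ann. Statist. 44 (2016) 1038–1068.

[17] B. Tan, A. Yang, C. Rush, Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs, arXiv:2608.07432.
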